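# Domain Size and Decision Problems for Independencies Implied by Two Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $R$ and $B$ be undirected graphs with $n$ vertices in all, and let $t$ be an independence statement. Paz and Schulhoff gave a polynomial test of whether $t$ follows from $R$ and $B$ by the graphoid axioms. We ask instead whether $t$ holds in every strictly positive distribution that obeys both graphs and whose variables take at most $q$ values. We prove the following.

1. For every fixed $q\ge2$, this problem is complete for the complement of the succinct existential theory of the reals, and hence is co-NEXPTIME-hard. The same holds for every efficiently computable $q=q(n)$ between $2$ and $2^{n^{1-\varepsilon}}$, with $\varepsilon>0$ fixed. It holds even when $B$ has no edges.

2. For $q\ge 8^n$, the problem coincides with graphoid membership, and is therefore polynomial.

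3. For $q<2^{\lfloor (n-1)/2\rfloor}$, the two problems differ already for a star and a path.

## 1. Preliminaries & Motivation

A triplet $(X,Z,Y)$ of disjoint sets of variables states that $X$ and $Y$ are independent given $Z$. A graph records the triplets over its own vertices in which $Z$ separates $X$ from $Y$. Every strictly positive distribution satisfies the graphoid axioms [12]:

- Symmetry: $(X,Z,Y)\to(Y,Z,X)$.
- Decomposition: $(X,Z,YW)\to(X,Z,Y)$.
- Weak union: $(X,Z,YW)\to(X,ZY,W)$.
- Contraction: $(X,Z,Y)\wedge(X,ZY,W)\to(X,Z,YW)$.
- Intersection: $(X,ZY,W)\wedge(X,ZW,Y)\to(X,Z,YW)$.

Paz and Schulhoff [11] studied the closure under these axioms of two graphs whose vertex sets may differ. Recording the closure can take exponentially many graphs, but they showed that membership in it is decidable in polynomial time.

In applications the domains of the variables are usually known. One would like to improve their algorithm so that it finds everything the two graphs imply for those domains. We show how far this is possible. With $3n$ bits per variable, the algorithm already finds everything. With $n^{1-\varepsilon}$ bits or fewer, no polynomial algorithm does, and we determine the exact complexity. We do not determine the complexity between these two ranges.

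For a single graph no such difficulty arises, since separation is complete for probabilistic implication [6]. For two directed acyclic graphs with unrestricted domains, implication is undecidable [9].

The closest earlier result is due to Makowski [10]. He proved that implication from an arbitrary list of triplets is co-NEXPTIME-hard for binary variables, leaving a gap to the known EXPSPACE upper bound. His construction uses functional dependencies, which strict positivity excludes. Our lower bound is matched by an upper bound, and its premises are only a Markov network and the mutual independence of some of its variables. By the second result above, the domain bound is the sole source of the hardness.

Several ingredients come from elsewhere. Boege [3] used plane incidence geometry to prove hardness of Gaussian implication, and we use it in the form given in [7]. Boolean unknowns with restricted scopes are due to Peterson and Reif [13]. Encoding clauses by competing paths is familiar from flow problems [5]. The rank bound imposed by a hidden variable is a standard tool for latent models [1].

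## 2. Notations and Definitions

All distributions are finite and strictly positive. A distribution *obeys* a graph if it satisfies every triplet recorded by the graph. We write $n=|V_R\cup V_B|$, and $CL(R,B)$ for the graphoid closure of the triplets recorded by $R$ and $B$.

A *$q$-counterexample* to $(R,B,t)$ is a distribution on $V_R\cup V_B$, with at most $q$ values per variable, that obeys $R$ and $B$ and violates $t$.

**Definition:** For a function $q(n)$, the problem $\mathrm{IMP}_q$ asks, given $(R,B,t)$, whether there is no $q(n)$-counterexample.

The class succ-$\exists\mathbb R$ [14] consists of the languages reducible in polynomial time to the truth of existential sentences over the reals, where the sentence is described by a circuit. It equals nondeterministic exponential time on a real RAM, and it lies between NEXPTIME and EXPSPACE [2].

We use three known facts.

> **(F1)** If a graphoid contains $(u,S-\{u,v\},v)$ for every nonedge $uv$ of a graph on $S$, then it contains every triplet recorded by that graph [12].
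>
> **(F2)** A positive distribution on the vertices of a graph obeys the graph iff it is a product of positive factors on the maximal cliques (Hammersley–Clifford; see [8]).
>
> **(F3)** The existential theory of the reals reduces in polynomial time to deciding whether a rank 3 matroid, given by its bases, is representable over $\mathbb R$ [7].

For a positive $2\times2$ matrix $M$, put
$$\theta(M)=\log\frac{M_{11}M_{22}}{M_{12}M_{21}}.$$
This quantity is additive under entrywise products, and it vanishes iff $M$ has rank one. A function of one variable is called *unary*. The truth value of a condition $A$ is written $[A]$.

## 3. Preliminary Lemmas

Fix a language $\mathcal L$ in succ-$\exists\mathbb R$ and an integer $D\in\{4,5,6,7\}$.

A *pattern* is a matrix with entries $0$, $1$ and $*$. A real matrix *fits* the pattern if it is zero at every $0$ and nonzero at every $1$.

**Lemma 3.1:** From a word $\omega$ one can compute in exponential time a square pattern $\Lambda$, whose order is a power of two and whose column $0$ consists of zeros, with the following properties.

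(a) If a matrix of rank at most $\binom D2$ fits $\Lambda$, then $\omega\in\mathcal L$.

(b) If $\omega\in\mathcal L$, then for every sufficiently small $\delta>0$ there are positive $2\times D$ matrices $U_i$ and positive $D\times2$ matrices $W_j$ such that $\theta(U_iW_j)=\delta\Lambda_{ij}$ whenever $\Lambda_{ij}\ne *$.

**Proof:** Expand the sentence associated with $\omega$ and apply (F3). This gives a rank 3 matroid that is representable iff $\omega\in\mathcal L$. Delete its loops.

Let the pattern $\Lambda^3$ have a row for each element and a column for each ordered basis $(e,f,g)$. This column has $1$ in row $e$, has $0$ in the rows of the flat spanned by $f,g$, and has $*$ elsewhere. For $k=4,\dots,D$ put
$$\Lambda^k=\begin{pmatrix}\Lambda^{k-1}&0\\ *&\mathrm{Id}_{k-1}\end{pmatrix}.$$
Obtain $\Lambda$ from $\Lambda^D$ by adding rows and columns of $*$, and then the zero column.

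(a) The identity blocks have total order $\binom D2-3$. By block triangularity, a matrix of rank at most 3 fits $\Lambda^3$. Write its entries as $\langle\alpha_i,\beta_j\rangle$ with vectors in $\mathbb R^3$.

The three rows of a basis contain a nonsingular diagonal submatrix, so their vectors $\alpha_i$ are independent. A dependent triple lies in a flat of rank 2, so its vectors are orthogonal to some nonzero $\beta_j$. Hence the $\alpha_i$ represent the matroid.

(b) Take a representation $(\alpha_i)$, and put $\beta_j=\alpha_f\times\alpha_g$ for the column $j=(e,f,g)$. The inner products $\langle\alpha_i,\beta_j\rangle$ fit $\Lambda^3$. The following three operations preserve them.

1. Rotate so that no vector has a zero coordinate.
2. Apply $\mathrm{diag}(\lambda,1,\lambda^{-1})$ to the $\alpha_i$ and its inverse to the $\beta_j$. For large $\lambda$, their directions approach the first and third axes respectively.
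3. Rotate these two axes into the plane orthogonal to $(1,1,1)$.

Every plane $\alpha_i^\perp$ and $\beta_j^\perp$ now contains a positive vector, and so has a basis of positive vectors. Use these bases as the rows of $U_i$ and the columns of $W_j$. Then $\det(U_iW_j)$ is a nonzero multiple of $\langle\alpha_i,\beta_j\rangle$.

To pass from dimension $k-1$ to $k$, replace the last coordinate $y$ by two coordinates equal to $y/\sqrt2$. This is an isometry onto a hyperplane $u^\perp$, and it preserves positivity. Choose a positive basis $(p_\mu)$ of $u^\perp$, its dual basis $(p_\mu^*)$ in $u^\perp$, and a positive vector $p\notin u^\perp$.

Give the new rows the planes $\mathrm{span}(p^*_\mu,p)$, and the new columns the planes $\mathrm{span}(u,p_\nu)$. All these planes have positive bases. An old row and a new column give determinant zero, because $u$ is orthogonal to the old row plane. A new row and a new column give a nonzero multiple of $\langle p_\mu^*,p_\nu\rangle\langle p,u\rangle$. So the determinants fit $\Lambda^k$. Use all-ones matrices for the rows and columns added last.

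Each column contains at most one $1$. Multiply $W_j$ on the right by
$$\begin{pmatrix}1-\kappa&\kappa\\ \kappa&1-\kappa\end{pmatrix}.$$
Zero determinants stay zero. As $\kappa$ runs from 0 to 1, the nonzero value of $\theta$ at the $1$ moves continuously to its negative. It can therefore be made equal to any small $\delta$. □

A *scoped formula* consists of a set $C$ of coordinates and a CNF formula in which each unknown has a *scope* $S\subseteq C$. Given a finite domain for each coordinate, a *context* $x$ is an assignment of values to $C$. A *solution* assigns to each unknown a Boolean function of $x_S$, so that every clause holds in every context.

**Lemma 3.2:** From $\omega$ one can compute in polynomial time a scoped formula $\Phi$, with disjoint coordinate blocks $I,J,\{c\}$ and distinct unknowns $y_1,y_2,y_3,z_+,z_-$, with the following properties.

(a) There is a solution with domains $\{0,1\}$ in which, reading $x_I$ and $x_J$ as a row $i$ and a column $j$ of $\Lambda$,
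$$y_1=[x_c=0],\qquad y_2=[j\neq0],\qquad y_3=[\Lambda_{ij}\ne x_c],$$
$$z_+=[x=1\cdots1],\qquad z_-=[x=0\cdots0].$$

(b) Take any solution, over any domains, in which each of $z_+,z_-$ is true in some context. Then these five equations hold after each domain is restricted to two suitable values, named 0 and 1.

**Proof:** The tableau of the computation of $\Lambda$ gives a circuit of exponential size, made of constants and NAND gates, that computes all the bits $[\Lambda_{ij}\ne x_c]$. The type and inputs of a gate are computable in polynomial time from $\omega$ and the number of the gate. The number of the output gate for $(i,j,x_c)$ is also computable in polynomial time (see [4]).

Add three coordinate blocks holding gate numbers $\gamma_1,\gamma_2,\gamma_3$, and three unknowns $T_1,T_2,T_3$ with these blocks as their respective scopes. For each coordinate $v$, add an unknown $\xi_v$ with scope $\{v\}$. Impose the following conditions, always reading the bit of coordinate $v$ from $\xi_v$.

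1. If $\gamma_k=\gamma_l$, then $T_k=T_l$.
2. If $\gamma_1$ is a constant gate, then $T_1$ is its value.
3. If $\gamma_1$ has inputs $\gamma_2,\gamma_3$, then $T_1=\neg(T_2\wedge T_3)$.
4. If $\gamma_1$ is the output gate for $(i,j,x_c)$, then $y_3=T_1$.
5. The stated equations for $y_1,y_2,z_+,z_-$ hold.

Convert these conditions to CNF, using auxiliary unknowns of scope $C$. Setting $\xi_v=x_v$ and using the true gate values proves (a).

In (b), every $\xi_v$ takes both truth values, so we can restrict the domains to make $\xi_v=x_v$. Condition 1 makes the $T_k$ one function. By induction along the circuit, this function gives the gate values. Conditions 4 and 5 then give the equations. □

## 4. Construction of the Two Graphs

Given $q\ge2$, put
$$Q=q^3,\qquad r=\lfloor\log_2Q\rfloor,\qquad D=\lfloor Q/2^{r-2}\rfloor\in\{4,5,6,7\}.$$
The number $Q-1$ has the odd factor $q^2+q+1$. Hence
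$$Q=2^r\quad\text{or}\quad 2^r+2\le Q<2^{r+1}.\tag{1}$$
Let $\Lambda$ and $\Phi$ be as in Section 3, for this $D$.

The graph $R$ consists of *visible vertices* and *hidden nodes*. A hidden node is a triangle of vertices with the same outside neighbors. We treat it as one variable with at most $Q$ states. Conversely, any variable with at most $Q$ states can be implemented by such a triangle: map the $q^3$ triples onto its states, and divide each state's weight equally among its preimages.

The coordinates $C$ are visible and form a clique. A node has *scope* $S$ if $S$ is its set of neighbors in $C$.

A *demand* $d$ is an edge $a_db_d$ between two visible vertices of its own, called its *terminals*. Terminals have no neighbors in $C$. A *wire for $d$ through* the nodes $h_1,\dots,h_k$ is a path
$$a_d,\ g,\ h_1,\dots,h_k,\ g',\ b_d,$$
where the *buffers* $g,g'$ are new nodes.

The idea is that each demand carries an interaction that its wires must cancel, since $B$ will make the terminals independent. A node can carry $r$ such cancellations, but not $r+1$.

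We use three kinds of gadgets. Different gadgets have disjoint sets of nodes. A *padding demand* is a new demand used in only one gadget.

**Fork.** A fork has a scope $S$, a *main* demand, and *side* demands $d_1,\dots,d_k$. It contains a path of nodes $h_0,\dots,h_k$. Through this whole path run $r$ *trunk* wires: one for the main demand and $r-1$ for padding demands. A wire for $d_l$ runs through $h_l$ alone. All nodes have scope $S$.

**Rank gadget.** Start from a fork with scope $J$ and one side demand. On the main wire, replace the edge from the first buffer $g$ to $h_0$ by a path $g,m,m',h_0$. Give $g$ and $m$ scope $I$, and give $m'$ scope $J$. Add $r-2$ further padding demands, whose wires run through $m$ alone and whose buffers have empty scope.

**Signal gadget.** This has $r$ demands and a visible vertex $s$. Each demand has a wire through the same two nodes $h',h$, in that order. The first buffers and $h'$ form a clique and have scope $C$. The last buffers and $h$ also form a clique. Their scope is $C$ if $Q=2^r$, and is empty otherwise. The vertex $s$ is joined to $h$ and to all of $C$.

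Besides the padding, create the following demands:

- one demand $d_\ell$ for each literal $\ell$, and one for each clause of $\Phi$;
- three demands $e_1,e_2,e_3$, called the *ports* of the literals $y_1,y_2,y_3$ respectively;
- $r$ ports of the literal $z_+$, and $r$ ports of the literal $z_-$.

Install these gadgets.

| Gadget | Scope | Main demand | Side demands |
|---|---|---|---|
| a fork for each unknown $z$, called its *switch* | scope of $z$ | $d_z$ | $d_{\neg z}$ |
| a fork $K_\ell$ for each literal $\ell$ | $C$ | $d_\ell$ | the clauses containing $\ell$, and the ports of $\ell$ |
| a fork $F$ | $\{c\}$ | $e_1$ | $e_3$ |
| the rank gadget $G$ | $I\cup J$ | $e_3$ | $e_2$ |

Also install two signal gadgets. One has the vertex $s_+$ and the ports of $z_+$. The other has the vertex $s_-$ and the ports of $z_-$.

Number all demands, including the padding, as $1,\dots,k$. Using new visible *spacers* $v_1,\dots,v_k$, form the path
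$$a_1,b_1,v_1,a_2,b_2,v_2,\dots,a_k,b_k,v_k,s_+ ,$$
which we call the *spine*. For each spine edge incident with a spacer, add a new *link* node adjacent only to the two ends of that edge. This completes $R$.

Let $B$ be the graph with no edges on the visible vertices. Put
$$H=V_R-V_B,\qquad t=(a_1,H,s_-).$$
There are $O(r|\Phi|)$ vertices, and the construction takes time polynomial in $|\omega|$ and $\log q$.

## 5. The Complexity of Implication for Bounded Domains

**Theorem 5.1:** Let $\varepsilon>0$. Let $q(n)\ge2$ be an integer function, computable in time polynomial in $n$, with $q(n)\le2^{n^{1-\varepsilon}}$ for all large $n$. Then $\mathrm{IMP}_q$ is complete for co-succ-$\exists\mathbb R$ under polynomial-time many-one reductions. This remains true when $V_B\subseteq V_R$, the graph $B$ has no edges, and $t=(u,V_R-V_B,v)$ for single vertices $u,v$.

We show that the instance of Section 4 has a $q$-counterexample iff $\omega\in\mathcal L$.

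For Lemmas 5.2–5.5, fix a $q$-counterexample and factor it by (F2). Let $\phi_d$ be the factor on the maximal clique $\{a_d,b_d\}$. For $s=s_\pm$, let $\psi(s,h,x)$ be the product of the factors that contain $s$ and no spacer.

The graph $R-H$ consists of the spine, followed by the clique $C$, followed by $s_-$. Since $t$ fails, we have:

> **(N1)** No $\phi_d$ has rank one.
>
> **(N2)** Neither function $\psi$ has the form $\psi'(s,h)\psi''(h,x)$.

Otherwise the conditional density given $H$ would be a product of two functions of disjoint sets of variables, one set containing $a_1$ and the other $s_-$.

Using (N1), restrict each terminal to two values so that every $\phi_d$ is nonsingular. Fix the values of the spacers. For a gadget $K$, multiply the factors that involve its nodes, including all of $\psi$ in a signal gadget, and sum over its nodes. Call the result $Z_K$.

The visible variables are mutually independent, and the link nodes now contribute only unary factors. Therefore
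$$\prod_d\phi_d(a_d,b_d)\ \prod_KZ_K=f(x)\prod_v f_v(v)\tag{2}$$
for some positive functions $f,f_v$, where $v$ ranges over the terminals and $s_\pm$.

Fix reference values for the terminals and $s_\pm$. Let $\theta_{K,d}(x)$ be $\theta$ of $Z_K$, viewed as a matrix in $(a_d,b_d)$ with the others at their reference values. It depends only on the coordinates in the scope of $K$. By (2),
$$\sum_K\theta_{K,d}(x)=-\theta(\phi_d)\neq0\qquad\text{for all }d\text{ and }x.\tag{3}$$

Let $d$ be a main or padding demand of a gadget $K$ in the table. Inspection shows that no other gadget contains both $d$ and another demand of $K$. In the logarithm of (2), only $\log Z_K$ can thus involve both a terminal of $d$ and a terminal of another demand of $K$. Its mixed differences in such pairs must vanish. Consequently
$$Z_K=M_{K,d}(a_d,b_d;x)\cdot(\text{a function free of }a_d,b_d).\tag{4}$$
If $d$ is a padding demand, (2) also shows that $M_{K,d}$ can be taken nonsingular and independent of $x$.

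Call $K$ *idle* at $x$ if, in that context, $Z_K$ depends on each side terminal only through a unary factor. In that case $\theta_{K,d}(x)=0$ for every side demand $d$.

**Lemma 5.2:** Let $K$ be a fork or the rank gadget, with main demand $d$. If $\theta_{K,d}(x)\ne0$, then $K$ is idle at $x$.

**Proof:** Fix $x$. In the rank gadget, also fix the terminals of the padding wires through $m$. By (4), $Z_K$ is a product of $r$ nonsingular matrices, one for each trunk wire, and a function $Y$ of the side terminals.

List the side terminals in their order along $h_1,\dots,h_k$, and cut the list at any place. View $Z_K$ as a matrix whose rows are indexed by the trunk $a$-terminals and the first part of the list, and whose columns are indexed by the remaining terminals.

One node $h_l$ separates these two sets within the gadget, so the rank is at most $Q<2^{r+1}$. As a Kronecker product, the matrix has rank $2^r$ times the rank of $Y$ across the cut. Hence $Y$ has rank one across every cut of the list. It is therefore a product of unary functions. □

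**Lemma 5.3:** There is a real matrix indexed by $(x_I,x_J)$, of rank at most $\binom D2$, that vanishes exactly where $\theta_{G,e_3}$ vanishes.

**Proof:** Fix all terminals of $G$ except those of $e_3$ and of the $r-2$ padding wires through $m$. By (4), $Z_G$ is the product of $r-2$ fixed nonsingular matrices and a function $M(a,b;x_I,x_J)$, where $a,b$ are the terminals of $e_3$.

Index rows by $x_I$ and the free $a$-terminals. Index columns by $x_J$ and the free $b$-terminals. For each state of $m$, the sum over the other nodes is a row function times a column function. So this matrix has rank at most $Q$.

It follows that $M$, with rows $(a,x_I)$ and columns $(b,x_J)$, has rank at most $\lfloor Q/2^{r-2}\rfloor=D$. Thus $M(\cdot,\cdot;x_I,x_J)=U(x_I)W(x_J)$ for real matrices of sizes $2\times D$ and $D\times2$. By the Cauchy–Binet formula, the determinants of these products form a matrix of rank at most $\binom D2$. □

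**Lemma 5.4:** Neither $K_{z_+}$ nor $K_{z_-}$ is idle in all contexts.

**Proof:** Suppose one of them is, and consider the corresponding signal gadget. Write $\mathbf a,\mathbf b$ for its two tuples of terminals. Summing over its nodes other than $h$, and using (2), gives
$$\sum_h L(\mathbf a,h,x)\,\psi(s,h,x)\,L'(h,\mathbf b,x)=M_x(\mathbf a,\mathbf b)\,f_s(s).\tag{5}$$
Up to unary factors, $M_x$ is the product of the functions $1/\phi_d$ over the $r$ ports. So it is a nonsingular matrix of order $2^r$.

Suppose $Q=2^r$. In every context, $L$ and $L'$ must then be square and nonsingular. By (5), the diagonal matrix with entries $\psi(s,h,x)/f_s(s)$ does not depend on $s$. This contradicts (N2).

Suppose $Q>2^r$. By the choice of scopes, $L'$ does not depend on $x$, and $\psi=\psi_1(s,h)\psi_2(s,x)$. Consider the span of the at most $Q$ functions
$$(\mathbf b,s)\mapsto L'(h,\mathbf b)\,\psi_1(s,h).$$
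By (5), it contains $\mathbb R^{2^r}\otimes\mu_x$ for every $x$, where $\mu_x(s)=f_s(s)/\psi_2(s,x)$. Two nonproportional functions $\mu_x$ would give it dimension at least $2^{r+1}>Q$. So all the $\mu_x$ are proportional, and $\psi_2$ is a function of $s$ times a function of $x$. This again contradicts (N2). □

**Lemma 5.5:** If a $q$-counterexample exists, then $\omega\in\mathcal L$.

**Proof:** Declare the unknown $z$ true at $x$ iff its switch $K$ has $\theta_{K,d_z}(x)\neq0$. This assignment respects the scopes.

Let the literal $\ell$ be false at $x$. Its switch contributes zero to $d_\ell$ in (3): by definition if $\ell$ is positive, and by Lemma 5.2 if it is negative. So $K_\ell$ contributes a nonzero amount to $d_\ell$. By Lemma 5.2, $K_\ell$ is idle.

By (3), the forks attached to a clause cannot all be idle. Every clause therefore has a true literal, and we have a solution of $\Phi$. By Lemma 5.4, each of $z_+,z_-$ is true somewhere. Restrict the domains as in Lemma 3.2(b).

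If $\Lambda_{ij}=x_c$, then $K_{y_3}$ is idle, and (3) gives
$$\theta_{G,e_3}(i,j)+\theta_{F,e_3}(x_c)=-\theta(\phi_{e_3})\neq0.\tag{6}$$

When $x_c=1$, the fork $K_{y_1}$ is idle. Hence $\theta_{F,e_1}\ne0$, and Lemma 5.2 gives $\theta_{F,e_3}(1)=0$. By (6), $\theta_{G,e_3}$ is nonzero at every $1$ of $\Lambda$.

Taking $x_c=0$ in (6) shows that $\theta_{G,e_3}$ has the same value at all zeros of $\Lambda$. In column $0$, the fork $K_{y_2}$ is idle, so $\theta_{G,e_2}\ne0$ and $G$ is not idle. By Lemma 5.2, the common value is zero.

The matrix of Lemma 5.3, restricted to these contexts, therefore fits $\Lambda$. Apply Lemma 3.1(a). □

**Lemma 5.6:** If $\omega\in\mathcal L$, then a $q$-counterexample exists.

**Proof:** Use the solution of Lemma 3.2(a). Visible variables outside $C$ take the values $\pm1$. Let $E(a,b)=1+\tau ab$, where $0<\tau<\frac12$ is small enough for Lemma 3.1(b) to apply with $\delta=\theta(E)$.

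We say that a gadget *supplies* a matrix to a demand if that matrix appears as a separate factor in $Z_K$. We first determine what each gadget can supply. Factors depending only on $x$ are ignored, since a factor on $C$ can cancel them.

Let $N$ denote an identity matrix, of the appropriate order, with a small positive constant added to every entry. We will multiply finitely many positive arrays by fixed powers of $N^{-1}$. For a small enough constant, they all remain positive. Buffers are binary, and every edge from a terminal to a buffer carries $N$.

*Forks.* A fork can supply any positive matrices depending on $x_S$, provided that in each context either the main matrix or all the side matrices have rank one.

To see this, let each $h_l$ hold $r$ bits: one for each padding wire, and one *work bit*. Suppose a wire must supply $M$.

- If $M$ has rank one, put the factor 1 on the inner edges of the wire, and write $N^{-1}MN^{-1}$ as a product of factors on its two buffers.
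- Otherwise, run the wire through its own padding bits or through the work bits. Put $N$ on every edge except the second. On the second put $N^{-1}MN^{-k}$, where $k$ is the number of later edges.

The proviso ensures that no work bit is used twice. Every padding demand is supplied with $E$.

*The rank gadget.* Let $m$ hold $r-2$ padding bits and a symbol with $D$ values, which takes at most $Q$ states. Let $m'$ hold a symbol with $D$ values. For $j\ne0$, put on the seven edges of the main wire the matrices
$$N,\quad N^{-1}U_i,\quad N,\quad N^{-1}W_jN^{-3},\quad N,\quad N,\quad N.$$
This supplies $U_iW_j$ to $e_3$. For $j=0$, replace the fourth, fifth and sixth matrices by all-ones matrices. The main wire then supplies a matrix of rank one, and the side wire can use a work bit to supply $E$. All these factors respect the scopes.

*Signal gadgets.* Let $z$ be the corresponding unknown $z_\pm$. We arrange that $Z_K=\prod_lE(a_l,b_l)$ when $z$ is false, and that $Z_K$ is constant when $z$ is true.

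Put $N$ on the edge $h'h$. By multiplying with $N^{-1}$ in each argument, the factors on the two cliques can produce any positive functions $L,L'$ in (5), subject to the scope of $h$. Give $h$ the states $\sigma\in\{\pm1\}^r$, and define
$$L_0(\mathbf a,\sigma)=2^{-r}\prod_l(1+2\tau a_l\sigma_l),\qquad L'_0(\sigma,\mathbf b)=\prod_l\left(1+\tfrac12\sigma_lb_l\right).$$
Then $\sum_\sigma L_0L_0'=\prod_lE(a_l,b_l)$.

If $Q=2^r$, take $(L,\psi,L')=(L_0,1,L'_0)$ when $z$ is false. Take $(1,\,1+\frac12s\sigma_1,\,1)$ when $z$ is true.

If $Q>2^r$, then (1) allows two more states $\star_\pm$. Set
$$L'(\sigma,\cdot)=L_0'(\sigma,\cdot),\qquad L'(\star_\pm,\cdot)=1,\qquad \psi_1(s,\sigma)=1,\qquad \psi_1(s,\star_\pm)=1\pm\tfrac12 s.$$
For a small $\eta>0$, choose the remaining functions as follows.

| | $L(\mathbf a,\sigma)$ | $L(\mathbf a,\star_+)$ | $L(\mathbf a,\star_-)$ | $\psi_2$ |
|---|---|---|---|---|
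| $z$ false | $L_0-2^{1-r}\eta$ | $\eta$ | $\eta$ | $1$ |
| $z$ true | $2^{-r}$ | $2$ | $1$ | $1/(4+\frac12s)$ |

Summing over $h$ gives the required $Z_K$.

In both cases, for any fixed $h$, the function $\psi(\cdot,h,x)$ depends only on the truth value of $z$, and its two forms are linearly independent.

*Assembly.* Prescribe the following supplies. Any supply not mentioned is the all-ones matrix.

1. The demand $d_\ell$ receives $E$ from the switch if $\ell$ is true, and from $K_\ell$ otherwise.
2. Each clause receives $E$ from the fork of one true literal.
3. Each port other than $e_3$ receives $E$ from the fork of its literal if that literal is true, and from its other gadget otherwise.
4. The port $e_3$ receives the matrix described above from $G$, and receives $E$ from $F$ when $x_c=0$. The fork $K_{y_3}$ supplies the positive matrix that makes the entrywise product equal to $E$.

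When $y_3$ is false we have $\Lambda_{ij}=x_c$, so the last matrix has
$$\theta=\delta-\delta x_c-\delta(1-x_c)=0.$$
Thus every fork meets its proviso, and every demand receives the total $E$.

Put $\phi_d=1/E$ entrywise. Give each link node the states $h=\pm1$ and the factor $1+\frac12uvh$, where $u,v$ are its neighbors. The resulting positive distribution obeys $R$. Its visible marginal is uniform, so it obeys $B$.

Finally, fix any value of $H$. Every spine edge then carries a nonsingular $2\times2$ matrix. Summing over $x$ gives a matrix between $s_+$ and $s_-$. In the bases formed by the false and true forms of the two functions $\psi$, this matrix is
$$\begin{pmatrix}w_{00}&w_{01}\\ w_{10}&0\end{pmatrix},\qquad w_{01},w_{10}>0,$$
because each of $z_+,z_-$ is true somewhere and they are never true together. It is nonsingular.

The conditional law of $(a_1,s_-)$ is a product of these nonsingular matrices and positive diagonal matrices. It has rank two, so $t$ fails. □

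**Proof of Theorem 5.1:** A real RAM can guess the domain sizes and the at most $q(n)^n$ probabilities of a counterexample. It can then check all required triplets in exponential time. This gives the upper bound.

For hardness, the construction has at most $\pi(|\omega|)\log_2q$ vertices, for a polynomial $\pi$ independent of $q$. Choose a sufficiently large $n$, polynomial in $|\omega|$, with $n^\varepsilon\ge\pi(|\omega|)$. Carry out the construction with $q=q(n)$. Add isolated vertices to both graphs until there are exactly $n$ vertices, which does not affect the existence of a counterexample. By Lemmas 5.5 and 5.6, the implication fails iff $\omega\in\mathcal L$. □

In particular $\mathrm{IMP}_q$ is EXPTIME-hard for these $q$, so the absence of a polynomial algorithm is unconditional.

## 6. The Domain Size Required by the Graphoid Axioms

The first theorem of this section uses the graph built by the membership algorithm of [11]. We convert a path in that graph into a distribution.

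**Theorem 6.1:** If $t\notin CL(R,B)$, then $(R,B,t)$ has an $8^n$-counterexample. Hence, for $q(n)\ge8^n$, the problem $\mathrm{IMP}_q$ is graphoid membership and is decidable in polynomial time.

**Proof:** Let $t=(X,Z,Y)$, with $X,Y$ nonempty, and put $V_t=X\cup Y\cup Z$.

If neither vertex set contains $V_t$, use variables with values $\pm1$ and density proportional to $1+\frac12\prod_{v\in V_t}v$. Its marginals on $V_R$ and $V_B$ are uniform, and $t$ fails. So assume $V_t\subseteq V_R$.

Put $P=V_R\cap V_B$ and $S=P\cup V_t$. Call a pair $u,v\in P$ *forbidden* if $P-\{u,v\}$ separates it in $B$. Define a graph $\Gamma$ on $S$ by joining $u,v$ when both of the following hold.

1. Some path of $R$ from $u$ to $v$ has its interior outside $S$.
2. If the pair is forbidden, then some component of $R-P$ meets $V_t$ and is adjacent to both $u$ and $v$.

**Claim:** Every triplet recorded by $\Gamma$ belongs to $CL(R,B)$.

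By (F1), it suffices to derive $(u,S-\{u,v\},v)$ for each nonedge. If condition 1 fails, $R$ records this triplet.

If condition 2 fails, split $S-P$ into a set $S_1$ lying in components not adjacent to $u$, and a set $S_2$ lying in components not adjacent to $v$. The graph $B$ records $(u,P-\{u,v\},v)$, and $R$ records $(u,P-\{u\},S_1)$. Contraction and weak union give
$$(u,(P-\{u,v\})\cup S_1,v).$$
Repeat this step with $(v,(P-\{v\})\cup S_1,S_2)$, which $R$ also records. The claim follows.

Since $t\notin CL(R,B)$, there is a path $v_0,\dots,v_k$ from $X$ to $Y$ in $\Gamma-Z$. Take a shortest one, so that its interior lies in $P-V_t$.

Each variable will be a tuple, possibly empty, of bits with values $\pm1$. Give $v_l$ a bit $\sigma_l$. A *thread* along a walk from $v_{l-1}$ to $v_l$ adds a new bit at each interior visit, and a factor $1+\tau bb'$ for each two consecutive bits $b,b'$. Choose the coefficients $\tau$ in $(-1,1)$ with product $\frac12$ for a *positive* thread, and $-\frac12$ for a *negative* one. Summing over the new bits gives a constant multiple of $1\pm\frac12\sigma_{l-1}\sigma_l$.

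For each edge of the path, place a positive thread in $R$ along a path given by condition 1. For each forbidden edge, also place a negative thread. Its walk has its interior in the component given by condition 2, passes through a vertex of $V_t$ there, and visits no vertex more than twice. Let $p_R$ be the normalized product of all these factors. It obeys $R$.

Consider its marginal $p_P$ on $P$. The two threads of a forbidden edge multiply to a constant. An edge with an end outside $P$ also contributes a constant, because that end is $v_0$ or $v_k$ and its bit is summed out. Hence $p_P$ is proportional to the product of $1+\frac12\sigma_{l-1}\sigma_l$ over the nonforbidden path edges within $P$.

The ends of each such edge are joined in $B$ by a path with interior outside $P$. Positive threads along these paths give a distribution $p_B$ that obeys $B$ and has the same marginal $p_P$. Then $p_Rp_B/p_P$ obeys both graphs. No vertex holds more than $1+3k\le3n$ bits.

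If $t$ held, weak union would make $\sigma_0$ and $\sigma_k$ independent given all other bits held in $V_t$. This conditioning reduces each negative thread to unary factors, and leaves each positive thread of $p_R$ intact. The conditional law of $(\sigma_0,\sigma_k)$ is thus a product of nonsingular matrices, so $t$ fails.

Since the axioms are sound, implication for $q\ge8^n$ coincides with membership. The argument also shows that both are decided by separation in $\Gamma$. □

The exponential bound in Theorem 6.1 cannot be replaced by a subexponential one.

**Theorem 6.2:** Let $n\ge3$. Let $R$ be the star with center $h$ and leaves $u_1,\dots,u_{n-1}$, let $B$ be the path $u_1,\dots,u_{n-1}$, and let $t=(u_1,\varnothing,u_{n-1})$. Then $t\notin CL(R,B)$, but in every counterexample $h$ takes at least $2^{\lfloor(n-1)/2\rfloor}$ values.

**Proof:** Placing one positive thread through $h$ for each edge of $B$ gives a counterexample. So $t\notin CL(R,B)$.

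In any counterexample, the marginal on the leaves is $\prod_lM_l(u_l,u_{l+1})$ for positive matrices $M_l$. Their matrix product has a nonzero $2\times2$ minor. By the Cauchy–Binet formula, we can restrict each leaf to two values so that every $M_l$ is nonsingular.

Put $k=\lfloor(n-1)/2\rfloor$, and fix the last leaf if the number of leaves is odd. View the marginal as a $2^k\times2^k$ matrix, with rows indexed by the odd leaves and columns by the even leaves.

This matrix is nonsingular, by induction on $k$. The case $k=1$ is clear. For $k>1$, let $y(u_1,u_3,\dots)$ be a left null vector. For each value of $u_2$, the vector
$$M_2(u_2,u_3)\sum_{u_1}y(u_1,u_3,\dots)\,M_1(u_1,u_2)$$
is a left null vector for the chain starting at $u_3$, and so is zero. Since $M_2$ is positive and $M_1$ is nonsingular, $y=0$.

The leaves are independent given $h$. The matrix is therefore a sum of matrices of rank one, with one term for each value of $h$. Hence $h$ has at least $2^k$ values. □

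Thus the least domain size at which the graphoid axioms are complete for all pairs of graphs on $n$ vertices, under strictly positive distributions, is $2^{\Theta(n)}$.
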